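# The Price of the Wrong Norm: Tight Worst-Case Bounds for Targeting with an Unknown CES Social Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal subsidies in a network depend on the social norm, the rule by which agents aggregate their peers' behaviour, and this rule is hard to estimate. We determine how much a planner can lose by getting it wrong, and how much she must lose by not knowing it. We study the logit adoption game with a constant elasticity of substitution (CES) norm, on undirected networks with degrees at most $\Delta$ and best-response elasticities at most $\rho<1$. The planner knows everything except the curvature of the norm and has a budget $B\ge1$ for $N$ agents, with $n=N/B$ large. Suppose $\rho(\Delta-1)>1$. In the worst case, imposing the linear norm divides the attainable gain in adoption by a factor of order $n^\gamma$, where $\gamma=1-\log(1/\rho)/\log(\Delta-1)$. Yet in every such economy, a menu of $O((\log n)^{3/2})$ allocations contains a nearly optimal one for each curvature, from the minimum to the maximum. A lottery over the menu loses only this factor, and no rule has a better worst-case order. Observing all choices before the intervention leaves the order unchanged when $B\le N^{1/2-\eta}$ for a fixed $\eta>0$, and lowers it to $\log n$ when $B\ge\sqrt N$. If $\rho(\Delta-1)<1$, all these losses are bounded.

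**Keywords**: Peer Effects, Social Norms, Misspecification, Robust Targeting

## 1 Introduction

When people imitate one another, a subsidy reaches well beyond its recipient. Programmes that promote credit, insurance or new technologies therefore try to spend their budgets on those whose choices matter most to others. Who these people are depends on whether agents follow their average peer, their most enthusiastic peer or their most reluctant one.

Boucher et al. (2024) nest these possibilities in a CES norm with curvature $\beta$, and Chadha (2026) carries that norm to binary choices. His application to microfinance exposes a dilemma. The norm matters for policy: of the 190 households funded under either the estimated or the linear norm, only 19 are funded under both. But the norm is poorly determined. The estimated curvature is 491.5, with a standard error of 722.2, and it lies on a plateau of the likelihood. In several subsamples the estimate is large and negative.

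This leaves a planner with three questions. Different allocations need not have very different values, so how much adoption does the wrong norm actually cost? Can she target well without choosing a norm? And how much does estimating the norm help?

We answer all three, up to constant factors in the worst case. The *price* of a policy is the adoption gain of a planner who knows $\beta$, divided by the gain of the policy, at the least favourable $\beta$. We assume bounded payoff parameters, degrees at most $\Delta$, and best-response elasticities at most $\rho<1$. The last condition is a uniform version of Chadha's uniqueness condition. For $\rho(\Delta-1)>1$, $B\ge1$ and large $n=N/B$, we prove matching upper and lower bounds of the following orders.

| Planner | Worst-case price |
|---|---|
| Imposes the linear norm | $n^{\gamma}$ |
| Best rule without data | $(\log n)^{3/2}$ |
| Best rule with pre-policy choices, $B\le N^{1/2-\eta}$ | $(\log n)^{3/2}$ |
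| Best rule with pre-policy choices, $B\ge\sqrt N$ | $\log n$ |

The exponent $\gamma$ approaches one as peer effects or degrees grow. Committing to the wrong norm can thus forfeit almost all the value of targeting, while remaining agnostic costs only a power of a logarithm.

The main result behind the table is that a short menu of allocations serves every CES norm at once. This does not follow from the ordering of the norms. Adoption rises with $\beta$ both with and without a subsidy, so the gain from the subsidy need not be monotone. We show that it can be sharply peaked at almost any prescribed large negative curvature. We instead write the gain as a sum over walks in the network and prove that a walk is sensitive to $\beta$ only to the extent that its weight is small. Peaks therefore have width at least of order $(\log n)^{-1/2}$ in $\log|\beta|$, and only a range of length $O(\log n)$ matters. A family of villages, each tuned to one curvature, shows that the resulting exponent $3/2$ is exact.

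Section 2 discusses earlier work and Section 3 sets out the model. Section 4 studies the wrong norm, Section 5 the unknown norm, and Section 6 the value of data. Section 7 concludes, and the Appendix contains all proofs.

## 2 Related Literature

The game descends from Brock and Durlauf (2001) and Lee, Li and Lin (2014). Boucher et al. (2024) introduce the CES norm for continuous actions, and Tchuente (2026) studies the influence network induced by a non-linear aggregator. We take the model, the planner's problem and the logarithmic contraction argument from Chadha (2026). He derives first-order conditions for a known norm and compares two allocations numerically. To our knowledge, the loss from a wrong or unknown curvature has not been bounded before.

Ballester, Calvó-Armengol and Zenou (2006) and Galeotti, Golub and Goyal (2020) study targeting with known linear interactions. Robust versions treat uncertainty about the network (Jeong, Lim and Shin, 2025) or about equilibrium selection (Wang, 2024). Our criterion is the robust ratio that He and Kempe (2016) and Chen et al. (2016) use for cascade models. Kalimeris, Kaplun and Singer (2019) use lotteries and unions of seed sets against a parametric family of cascades. They approximate the max-min value, whereas we compare with a planner who knows the parameter. Akbarpour, Malladi and Saberi (2025) measure the value of network information by the extra budget that replaces it, and we make the same comparison for the norm.

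Our menus are *portfolios* in the sense of Gupta, Moondra and Singh (2025) and Kim et al. (2025). They obtain portfolios of logarithmic size when the objective is itself an $L_p$ norm or a power mean, using monotonicity in the exponent. Here the power mean sits inside an equilibrium, monotonicity fails, and logarithmic size is impossible. We borrow their argument in Section 6, where data restore approximate monotonicity. The square-root saving in our covering step is the classical one for approximating a convex function by tangents (Rote, 1992).

## 3 Adoption Game with an Unknown CES Norm

### 3.1 Setting

There are $N$ agents on an undirected, unweighted network. Agent $i$ has neighbours $N_i$, degree $d_i$ and subsidy $\tau_i\ge0$. Choices are independent, and the equilibrium adoption probabilities solve

$$
p_i=F\big(a_i+\tau_i+\lambda_iM_i(\mathbf p;\beta)\big),\qquad M_i(\mathbf p;\beta)=\Big(\frac1{d_i}\sum_{j\in N_i}p_j^\beta\Big)^{1/\beta},
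\tag{1}
$$

where $F$ is the logistic distribution function. The curvature $\beta\in[-\infty,\infty]$ is common to all agents. The values $-\infty$, $0$, $1$ and $\infty$ give the minimum, the geometric mean, the linear norm and the maximum. Isolated agents have no peer term. Chadha's specification is $a_i=\alpha_i-\theta_2/2$ and $\lambda_i=\theta_1d_i+\theta_2$. Our upper bounds allow any $\lambda_i$, and our lower bounds lie within his specification, with $\theta_1=0$.

An *economy* consists of the network and the parameters $(a_i,\lambda_i)$. Fix $\Delta\ge3$, $A\ge5+\log\Delta$ and $\rho\in(0,1)$, and write $D=\Delta-1$.

**Assumption 1 (A1).** For every $i$, $d_i\le\Delta$, $|a_i|\le A$ and $0<\lambda_i\le A$.

**Assumption 2 (A2).** For every non-isolated $i$ and every $y\in[0,1]$, $\ \lambda_iy\,[1-F(a_i+\lambda_iy)]\le\rho$.

For finite $\beta$ and $j\in N_i$, define at the equilibrium

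$$
w_{ij}=\frac{p_j^\beta}{\sum_{l\in N_i}p_l^\beta},\qquad \varepsilon_i=\lambda_iM_i(1-p_i),\qquad E_{ij}=\varepsilon_iw_{ij}.
$$

All other entries of $E$ are zero. Thus $w_{ij}$ is the attention that $i$ pays to $j$, and $E$ is the matrix of best-response elasticities. Let $\iota$ be the vector of ones. Our menu theorem needs only the following weakening of A2.

**Assumption 3 (A3).** For all $\boldsymbol\tau\ge\mathbf 0$ and all $\beta$ in a closed interval $\mathcal B\subseteq[-\infty,\infty]$, the equilibrium is unique. When $\beta$ is finite, it satisfies $\sum_{k\ge0}E^k\iota\le K\iota$.

*Remark.* A3 bounds the social multiplier of a common shock. A2 implies it on the whole extended line with $K=1/(1-\rho)$. It also holds on $[1,\infty]$ under the usual restriction $\max_i\lambda_i<4$, because (1) is then a contraction in levels.

### 3.2 The Planner's Problem

The gain from an allocation and the best attainable gain are

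$$
V_\beta(\boldsymbol\tau)=\sum_i\big[p_i(\boldsymbol\tau;\beta)-p_i(\mathbf 0;\beta)\big],\qquad V^*_\beta=\max\{V_\beta(\boldsymbol\tau):\boldsymbol\tau\ge\mathbf 0,\ \|\boldsymbol\tau\|_1\le B\}.
$$

A *rule* selects a feasible allocation, possibly at random, knowing the economy but not $\beta$. Its price is $\sup_\beta V_\beta^*/\mathbb E[V_\beta(\boldsymbol\tau)]$. We study three prices, each taken as a supremum over economies with $N$ agents that satisfy A1 and A2.

- $\Pi_{\rm lin}$ is the price of an allocation that maximises $V_1$.
- $\Pi_0$ is the price of the best rule.
- $\Pi_{\rm data}$ is the price of the best rule that first observes every agent's choice, drawn from $\mathbf p(\mathbf 0;\beta)$.

Throughout, $B\ge1$ and $n=N/B$ exceeds a sufficiently large constant. Positive constants $c$ and $C$ may change from line to line. They depend only on $\Delta$, $A$, $\rho$ (or $K$) and the fixed exponents $\zeta$ and $\eta$ below. We write $\asymp$ for equality up to such constants.

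## 4 Targeting under the Wrong Norm

We begin with a population in which the role of curvature can be seen directly. For $\rho D>1$, the *benchmark population* on a network has

$$
\lambda_i=(1+\rho)^2,\qquad a_i=\log(1/\rho)-(1+\rho),
$$

with $a_i=\log(1/\rho)$ for isolated agents. Without subsidies, everyone adopts with probability $p^*=1/(1+\rho)$ whatever the norm. The elasticity in A2 peaks where $\lambda_iyF(a_i+\lambda_iy)=1$. This is at $y=p^*$, where it equals $\rho$, so A1 and A2 hold. Define

$$
Z_T(v)=\sum_{i:\ \operatorname{dist}(i,v)\le T}\rho^{\operatorname{dist}(i,v)}.
$$

**Proposition 1 (Curvature as a Horizon).** *In a benchmark population, let $\beta\in[1,\infty]$ and $T=\lfloor\log\beta/\log(1/\rho)\rfloor$. Then $V_\beta(\boldsymbol\tau)\le C\sum_v\tau_vZ_T(v)$ for every $\boldsymbol\tau\ge\mathbf 0$, and a unit subsidy to $v$ alone gains at least $cZ_T(v)$.*

*Proof.* Appendix A.2.

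*Remark.* The curvature acts much like the number of rounds in the diffusion centrality of Banerjee et al. (2013), although $Z_T$ counts agents by distance and not by walks. While the effect of a subsidy is large relative to $1/\beta$, the affected agent captures her neighbours' attention. Once it is smaller, it is averaged away.

**Theorem 1 (Price of the Linear Norm).** *Consider economies satisfying A1 and A2.*

*(i) If $\rho D>1$, then $\Pi_{\rm lin}\asymp n^\gamma$ with $\gamma=\log(\rho D)/\log D$. The lower bound holds in a benchmark population, for every maximiser of $V_1$ and every $\beta\ge n^{1-\gamma}$.*

*(ii) If $\rho D<1$, then $\Pi_{\rm lin}\le C$, and hence $\Pi_0$ and $\Pi_{\rm data}$ are also bounded.*

*Proof.* Appendix A.2.

*Remark.* In the economy that attains the bound, the linear model describes pre-policy choices perfectly, so no specification test could warn the planner. The proof also shows that the loss at a given $\beta$ is at most $Ce^{C|\beta|}$. Large losses therefore require extreme curvatures, which are the ones estimated in the microfinance data.

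## 5 Targeting without Knowing the Norm

### 5.1 A Short Menu for All Norms

The next theorem allows any compact feasible set, so it also covers caps, eligibility rules and indivisible subsidies. It further allows the other parameters to be refitted as $\beta$ varies.

**Theorem 2 (Menu).** *Assume A1 and A3. Let $\mathcal T\subset\mathbb R_+^N$ be compact, let $\underline V=\min_{\beta\in\mathcal B}\max_{\mathcal T}V_\beta$ be positive, and put $L=1+\log(N/\underline V)$. For every $\sigma\in(0,1)$ there is a menu $\mathcal M\subseteq\mathcal T$ such that*

$$
|\mathcal M|\le C\Big(L+\log\frac1\sigma\Big)\sqrt{\frac L\sigma},\qquad \max_{\mathcal M}V_\beta\ge(1-\sigma)\max_{\mathcal T}V_\beta\quad\text{for all }\beta\in\mathcal B.
$$

*The conclusion also holds when $a_i$ and $\lambda_i$ vary continuously with $\beta\in\mathcal B$, provided that $a_i$ and $\log\lambda_i$ have continuous first and second derivatives in $t=\operatorname{arsinh}\beta$ bounded by $A/\sqrt{1+\beta^2}$.*

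*Proof.* Appendix A.3.

For the budget set, $\underline V\ge cB$ and gains increase with subsidies (Lemma 1). This gives two ways to use the menu.

**Corollary 1 (Norm-Free Targeting).** *Assume A1 and A2 and fix $\sigma\in(0,1)$. There is a menu of $J\le C_\sigma(\log n)^{3/2}$ feasible allocations such that, for every $\beta\in[-\infty,\infty]$:*

*(i) a uniform lottery over the menu has expected gain at least $(1-\sigma)V_\beta^*/J$;*

*(ii) the componentwise maximum of the menu costs at most $JB$ and gains at least $(1-\sigma)V^*_\beta$.*

*Remark.* By part (ii), a polylogarithmic increase in the budget replaces knowledge of the norm. Each menu item is optimal at some curvature. We do not address the difficulty of optimising at a known curvature, but $\mathcal T$ may be taken to be the finite set of allocations returned by a numerical solver.

### 5.2 The Exponent Is Exact

**Theorem 3 (Lower Bound).** *Let $\rho D>1$ and fix $\zeta\in(0,1/8]$. There are an economy satisfying A1 and A2 and $J\asymp(\log n)^{3/2}$ curvatures $\beta_1,\dots,\beta_J\in[-n^{1-\zeta},-n^{1-2\zeta}]$ with the following properties.*

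*(i) Every $\boldsymbol\tau\ge\mathbf 0$, feasible or not, satisfies*

$$
\sum_{h=1}^J\frac{V_{\beta_h}(\boldsymbol\tau)}{V^*_{\beta_h}}\le C\,\frac{\|\boldsymbol\tau\|_1}{B}.
$$

*(ii) If $|\log(\beta_g/\beta_h)|\ge1$, every allocation that is optimal under $\beta_g$ gains at most $Cn^{-c}V^*_{\beta_h}$ under $\beta_h$.*

*Consequently $\Pi_0\asymp(\log n)^{3/2}$, and both the menu size and the budget multiple in Corollary 1 have optimal order.*

*Proof.* Appendix A.4.

*Remark.* Part (ii) shows that it is not enough to estimate the right regime. All the curvatures in the theorem are strongly min-like and give nearly the same adoption probabilities. Mistaking one for another can still forfeit all but a vanishing share of the gain.

## 6 The Value of Data

A rule with data may estimate $\beta$ by any method, and may then use the estimate or hedge around it. The next result covers all such procedures.

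**Theorem 4 (Price with Data).** *Let $\rho D>1$ and consider economies satisfying A1 and A2.*

*(i) If $B\le N^{1/2-\eta}$ for a fixed $\eta\in(0,1/2]$, then $\Pi_{\rm data}\asymp(\log n)^{3/2}$.*

*(ii) If $B\ge\sqrt N$, then $\Pi_{\rm data}\asymp\log n$.*

*The lower bound $c\log n$ holds for every $B\ge1$, even if the planner knows that $\beta\ge1$.*

*Proof.* Appendix A.5.

*Remark.* The threshold $\sqrt N$ is the sampling noise in the number of adopters. Above it, the planner learns baseline adoption to within the scale of her own intervention. Gains are then nearly monotone in $\beta$ over the curvatures that remain plausible. The rule attaining the bound in (ii) uses only the total number of adopters.

## 7 Concluding Remarks

Under bounded degrees and elasticities, and when $\rho(\Delta-1)>1$, a wrong norm has a polynomial worst-case price, while an unknown CES norm has a polylogarithmic one. A flat likelihood is therefore a reason to carry several curvatures into the policy exercise, and few are needed.

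These are statements about orders of growth. We have not optimised the constants or verified our assumptions in the microfinance data, where Chadha reports elasticities above one for some households. The $(\log n)^{3/2}$ lower bound uses min-like norms, and for $\beta\ge1$ alone we prove only $\log n$. That case remains open, as do budgets just below $\sqrt N$ and curvatures that differ across villages.

## Appendix A: Proofs of Main Results

### A.1 Equilibrium

With $u_i=\log p_i$, equation (1) becomes $u_i=\phi_i(\tau_i,m_i(\mathbf u))$, where

$$
\phi_i(\tau,m)=\log F(a_i+\tau+\lambda_ie^m),\qquad m_i(\mathbf u)=\frac1\beta\log\Big(\frac1{d_i}\sum_{j\in N_i}e^{\beta u_j}\Big).
$$

At equilibrium, $\partial_\tau\phi_i=1-p_i$, $\partial_m\phi_i=\varepsilon_i$ and $\partial m_i/\partial u_j=w_{ij}$. Under A1, $-A-1\le u_i\le0$ and $\varepsilon_i\le A$.

The function $m_i$ is increasing and commutes with adding a constant, so it is non-expansive in the supremum norm. Under A2, $\partial_m\phi_i\le\rho$ for all $\tau\ge0$ and $m\le0$. The system is then a $\rho$-contraction of $(-\infty,0]^N$ and $E\iota\le\rho\iota$. Hence A2 implies A3.

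**Lemma 1 (Basic Properties).** *Under A1 and A3:*

*(a) $\mathbf p(\boldsymbol\tau;\beta)$ is continuous, non-decreasing in both arguments, and smooth for finite $\beta$.*

*(b) $V_\beta(\boldsymbol\tau)\ge c\sum_i\min(\tau_i,1)$. In particular, the uniform allocation gains at least $cB$.*

*(c) For finite $\beta$, with $\boldsymbol\tau\wedge s$ the allocation capped at $s$,*

$$
\partial_jV_\beta=(1-p_j)\sum_ip_i[(I-E)^{-1}]_{ij},\qquad V_\beta(\boldsymbol\tau)=\int_0^\infty\sum_{j:\tau_j>s}\partial_jV_\beta(\boldsymbol\tau\wedge s)\,ds.
\tag{2}
$$

*Each term of the integrand has $1-p_j\le e^{A-s}$.*

*Proof.* The equilibrium has a closed graph and is unique in the compact set $[F(-A),1]^N$, so it is continuous. Raising $\boldsymbol\tau$ or $\beta$ raises the monotone map in (1), and iterating from the old equilibrium gives monotonicity. The implicit function theorem gives smoothness and the derivative in (2), and integration gives the second formula. The last bound follows from $1-F(z)\le e^{-z}$. For (b), the argument of $F$ starts in $[-A,2A]$ and rises by at least $\tau_i$. ∎

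**Lemma 2 (Locality).** *Under A1 and A2, let $\boldsymbol\delta=\mathbf u(\boldsymbol\tau;\beta)-\mathbf u(\mathbf 0;\beta)$. Then $V_\beta(\boldsymbol\tau)\le\sum_i\delta_i$ and, for every $R\in\{0,1,\dots,\infty\}$,*

$$
\delta_i\le\frac1{1-\rho}\sum_{v:\ \operatorname{dist}(i,v)\le R}\rho^{\operatorname{dist}(i,v)}\tau_v+\rho^{R+1}\|\boldsymbol\delta\|_\infty.
$$

*Proof.* The first claim holds because $p_i\le1$. Next, $\delta_i\le\tau_i+\rho\max_{j\in N_i}\delta_j$, with the last term absent for isolated agents. Iterate this inequality along maximising neighbours. An agent $v$ can occur only at steps $r\ge\operatorname{dist}(i,v)$, each of which carries weight $\rho^r$. ∎

### A.2 The Wrong Norm

*Proof of Proposition 1.* Write $u^*=\log p^*$. We have $0\le\delta_i\le-u^*<1$ and $Z_{T+1}\le(1+\Delta)Z_T$.

**Upper bound.** For $\beta=\infty$, use Lemma 2 with $R=\infty$. Otherwise fix $\kappa>0$ such that $\rho'=\rho(e^\kappa-1)/\kappa<1$. Split $\delta_i$ into $\delta_i^-=\min(\delta_i,\kappa/\beta)$ and the remainder $\delta_i^+$. Choose $R=T+O(1)$ with $\rho^{R+1}\le\kappa/\beta$. Lemma 2 gives

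$$
\sum_i\delta_i^+\le C\sum_v\tau_vZ_T(v).
$$

For non-isolated $i$, we have $\delta_i\le\tau_i+\rho m_i(\boldsymbol\delta)$ and $m_i(\boldsymbol\delta)\le m_i(\boldsymbol\delta^-)+\max_{j\in N_i}\delta_j^+$. Using $\log x\le x-1$ and $\beta\delta_j^-\le\kappa$,

$$
\delta_i^-\le\tau_i+\frac{\rho'}{d_i}\sum_{j\in N_i}\delta_j^-+\sum_{j\in N_i}\delta_j^+.
$$

Multiply by $d_i$ and sum. Since the network is undirected,

$$
(1-\rho')\sum_id_i\delta_i^-\le\Delta\|\boldsymbol\tau\|_1+\Delta^2\sum_i\delta_i^+.
$$

Isolated agents have $\delta_i\le\tau_i$, and the bound follows.

**Lower bound.** Let $\psi(x)=\phi_i(0,u^*+x)-u^*$ on $[0,-u^*]$, for any non-isolated $i$. This function is smooth, with $\psi(0)=0$, $\psi'(0)=\rho$ and $0<\psi'\le\rho$. Hence $\rho xe^{-Cx}\le\psi(x)\le\rho x$.

A unit subsidy to $v$ gives $\delta_v\ge x_0$ for a constant $x_0>0$. The iterates $x_{r+1}=\psi(x_r)$ are summable, so $x_r\ge c\rho^r$. Since $m_i(\boldsymbol\delta)\ge\max_{j\in N_i}\delta_j-(\log\Delta)/\beta$, induction on $r=\operatorname{dist}(i,v)$ gives

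$$
\delta_i\ge x_r-\frac{\log\Delta}{(1-\rho)\beta}\ge c\rho^r-C\rho^T.
$$

Thus $\delta_i\ge c\rho^r/2$ when $r=0$ or $r\le T-C'$, for a constant $C'$. Each probability rises by at least $p^*\delta_i$, so the gain is at least $cZ_T(v)$. ∎

*Proof of Theorem 1.*

**The informed planner.** Apply Lemma 2 with $D^R\le n<D^{R+1}$. At most $2D^r$ agents lie at distance $r$ from a given agent, and $N\rho^{R+1}\le B(\rho D)^{R+1}$. Therefore

$$
V_\beta^*\le CB\sum_{r=0}^{R+1}(\rho D)^r.
$$

This is $O(Bn^\gamma)$ if $\rho D>1$, and $O(B)$ if $\rho D<1$.

**The linear planner.** For finite $\beta$, the stochastic matrix $W=(w_{ij})$ on non-isolated agents is reversible with respect to $\pi_i=p_i^\beta\sum_{j\in N_i}p_j^\beta$. The column sums of every power of $W$ are thus at most $\max\pi/\min\pi\le\Delta e^{2(A+1)|\beta|}$. As $E\le\rho W$, formula (2) gives

$$
V_\beta(\boldsymbol\tau)\le Ce^{2(A+1)|\beta|}\sum_j\min(\tau_j,1).
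$$

Apply this at $\beta=1$ to a maximiser $\boldsymbol\tau$ of $V_1$. Since $V_1^*\ge cB$, we get $\sum_j\min(\tau_j,1)\ge cB$. By Lemma 1(b), $V_\beta(\boldsymbol\tau)\ge cB$ for every $\beta$. This proves both upper bounds.

**Construction.** Let $\rho D>1$. Take the rooted tree whose internal nodes have degree $\Delta$ and whose leaves lie at depth $R$, with $R$ as large as possible subject to at most $n/2$ nodes. Then $R\ge2$ and $cn\le D^R\le n$. Use $\lfloor B\rfloor$ copies. Arrange the other agents in stars with $\Delta$ leaves, leaving at most $\Delta$ isolated. Put the benchmark population on this network.

If $\beta\ge n^{1-\gamma}$, the horizon in Proposition 1 is at least $R$. Subsidising every root gives $V_\beta^*\ge cB(\rho D)^R\ge cBn^\gamma$.

**The linear planner funds only stars.** Subsidies keep $p_i\ge p^*>1/2$, so $\lambda_ip_i(1-p_i)\le\rho$. Let $(X_k)$ be simple random walk from a non-isolated $j$. By (2) and reversibility,

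$$
\frac{\partial_jV_1}{p^*(1-p^*)}\le\sum_{k\ge0}\rho^k\,\mathbb E\Big[\frac{d_j}{d_{X_k}}\Big],
$$

with equality at zero subsidies. For the centre of a star, the right side is $1/(1-\rho)+D\rho/(1-\rho^2)$. For a leaf it is at most $1/(1-\rho)$. For an internal tree node it is

$$
\frac1{1-\rho}+D\,\mathbb E\sum_k\rho^k\mathbf 1\{X_k\text{ is a leaf}\}.
$$

The walk never visits leaves at consecutive steps, so the last sum is at most $\rho/(1-\rho^2)$. With probability at least $1/\Delta$, the node $X_1$ is internal and the sum is at most $\rho^2/(1-\rho^2)$. Every tree node, and every isolated agent, therefore has a marginal return below that of an unsubsidised star centre by a positive constant.

There are at least $cN$ stars, so one of them receives at most $C/n$. For large $n$, moving money to its centre from a tree or an isolated agent raises $V_1$. Every maximiser of $V_1$ thus funds only stars. By Lemma 2 it gains at most $CB$ under every $\beta$. ∎

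### A.3 The Menu

Put $\beta=\sinh t$ and $\langle\beta\rangle=\sqrt{1+\beta^2}$, and write $V_t$ for $V_\beta$. Primes denote total derivatives in $t$ at fixed subsidies, so $\beta'=\langle\beta\rangle$ and $\beta''=\beta$. The parameters may vary as in Theorem 2. The equilibrium is then twice continuously differentiable in $t$, and the rest of Lemma 1 is unaffected except for monotonicity in $\beta$, which we do not use here.

**Lemma 3 (Sensitivity).** *Under A1 and A3, uniformly in $\boldsymbol\tau$:*

*(a) $|u_i'|+|u_i''|\le C/\langle\beta\rangle$;*

*(b) $\log(1-p_i)$ and, for non-isolated $i$, $\log\varepsilon_i$ have bounded first and second derivatives;*

*(c) the first two derivatives of $\log w_{ij}$ are at most $C(1+|\log w_{ij}|)$ in absolute value.*

*Proof.* The first two derivatives of $\log F$ are bounded. Differentiating the equilibrium condition gives

$$
u_i'=\varepsilon_im_i'+O(1/\langle\beta\rangle),\qquad u_i''=\varepsilon_im_i''+O\big(1/\langle\beta\rangle+(m_i')^2\big).
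\tag{3}
$$

Suppose $|\beta|\ge1$. Fix $i$, write $\ell_j=\log w_{ij}$, and let a bar denote the average with weights $w_{ij}$. Then $Q=\bar\ell+\log d_i$ lies in $[0,\log\Delta]$, and direct differentiation gives

$$
m_i'=\overline{u'}+\frac{\beta'}{\beta^2}Q,\qquad \ell_j'=\frac{\beta'}{\beta}(\ell_j-\bar\ell)+\beta\,(u_j'-\overline{u'}).
\tag{4}
$$

The first identity and (3) give $(I-E)\mathbf u'=O(1/|\beta|)$. By A3, both $\mathbf u'$ and $m_i'$ are $O(1/|\beta|)$. The second identity then gives $\ell_j'=O(1+|\ell_j|)$.

The function $w(1+|\log w|)^2$ is bounded on $(0,1]$, and $w_{ij}'=w_{ij}\ell_j'$. Hence

$$
Q'=(\bar\ell)'=\sum_jw_{ij}\ell_j'\ell_j=O(1),\qquad(\overline{u'})'=\overline{u''}+O(1/|\beta|).
$$

Also $(\beta'/\beta^2)'=O(1/|\beta|)$ and $(\beta'/\beta)'=O(1)$. Differentiating the first identity in (4) gives $m_i''=\overline{u''}+O(1/|\beta|)$. By (3) and A3, both $\mathbf u''$ and $m_i''$ are $O(1/|\beta|)$. Differentiating the second identity now gives $\ell_j''=O(1+|\ell_j|)$.

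For $|\beta|\le1$, the functions $m_i$ and $\ell_j$ are smooth in $\beta$ and in at most $\Delta$ coordinates of $\mathbf u$, all ranging over a fixed compact set. Their partial derivatives are bounded, and the same two applications of (3) and A3 prove (a) and (c).

Finally, let $z_i=a_i+\tau_i+\lambda_ie^{m_i}$. Part (b) follows from $\log(1-p_i)=\log F(-z_i)$ and $\log\varepsilon_i=\log\lambda_i+m_i+\log F(-z_i)$. ∎

Integrating part (a) shows that two curvatures of the same sign, both at least $b\ge1$ in absolute value, satisfy

$$
|p_i(\boldsymbol\tau;\beta)-p_i(\boldsymbol\tau;\tilde\beta)|\le C/b.
\tag{5}
$$

**Lemma 4 (Supporting Parabola).** *Under A1 and A3, let $\boldsymbol\tau\ne\mathbf 0$ and $\Psi=1+\log(N/V_{t_0}(\boldsymbol\tau))$. There is $g$ with $|g|\le C\Psi$ such that, for admissible $t$ with $|t-t_0|\le1$,*

$$
\log V_t(\boldsymbol\tau)\ge\log V_{t_0}(\boldsymbol\tau)+g(t-t_0)-C\Psi(t-t_0)^2.
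$$

*Proof.* For a walk $\omega=(i_0,\dots,i_k)$, let $E(\omega)$ and $w(\omega)$ be the products of the entries of $E$ and $W$ along it. On pairs $(s,\omega)$ with $\tau_{i_k}>s$, define at the allocation $\boldsymbol\tau\wedge s$

$$
\mu_t=p_{i_0}E(\omega)(1-p_{i_k}),\qquad h_t=1+k-\log w(\omega).
$$

By (2), $V_t(\boldsymbol\tau)=\int\sum_\omega\mu_t\,ds$. By Lemma 3, each of $|(\log\mu_t)'|$, $|(\log\mu_t)''|$ and $|h_t'|$ is at most $Ch_t$. Thus $h_t\le Ch_{t_0}$ for $|t-t_0|\le1$, and

$$
\log(\mu_t/\mu_{t_0})\ge(\log\mu)'_{t_0}(t-t_0)-Ch_{t_0}(t-t_0)^2.
\tag{6}
$$

Let $\mathbb E$ denote expectation under the probability density $\mu_{t_0}/V_{t_0}(\boldsymbol\tau)$. We claim that $\mathbb E h_{t_0}\le C\Psi$.

Put $\theta=1-1/K$. The vector $\mathbf x=\sum_kE^k\iota$ satisfies $E\mathbf x=\mathbf x-\iota\le\theta\mathbf x$, so $E^k\iota\le K\theta^k\iota$. There are at most $\Delta^k$ walks of length $k$ from a given agent, and $E(\omega)\le A^kw(\omega)$. For $\kappa\in(0,1)$, Hölder's inequality over these walks gives

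$$
\sum_\omega E(\omega)w(\omega)^{-\kappa}\le A^{\kappa k}\sum_\omega E(\omega)^{1-\kappa}\le(A\Delta)^{\kappa k}(K\theta^k)^{1-\kappa}.
$$

Choose $\kappa$ with $(eA\Delta)^\kappa\theta^{1-\kappa}<1$. Sum over lengths and starting agents, and integrate using $1-p_{i_k}\le e^{A-s}$. This gives $\mathbb E e^{\kappa h_{t_0}}\le CN/V_{t_0}(\boldsymbol\tau)$, and Jensen's inequality proves the claim.

Jensen's inequality also gives $\log(V_t/V_{t_0})\ge\mathbb E\log(\mu_t/\mu_{t_0})$. Take expectations in (6) and set $g=\mathbb E(\log\mu)'_{t_0}$. ∎

*Proof of Theorem 2.* For each $t$, choose a maximiser $\boldsymbol\tau^t$ of $V_t$ over $\mathcal T$. Let $g_t$ be its slope in Lemma 4. Choose $\Lambda=CL\ge1$ to bound both $|g_t|$ and the quadratic coefficient.

Take $t$ and $t'$ in an interval of length one. Apply the lemma to $\boldsymbol\tau^t$ and to $\boldsymbol\tau^{t'}$, and use $V_t(\boldsymbol\tau^t)\ge V_t(\boldsymbol\tau^{t'})$. With $\xi_t=g_t+3\Lambda t$, this gives

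$$
\log\frac{V_{t'}(\boldsymbol\tau^{t'})}{V_{t'}(\boldsymbol\tau^t)}\le\big[g_{t'}-g_t+2\Lambda(t'-t)\big](t'-t)\le\frac{(\xi_{t'}-\xi_t)^2}{4\Lambda}.
$$

The last step is the inequality $4\Lambda xy\le(x+\Lambda y)^2$.

On the interval, $\xi_t$ stays in a range of length $5\Lambda$. Divide that range into cells of length $2\sqrt{\Lambda\sigma}$. For each cell that is reached, put one corresponding $\boldsymbol\tau^t$ on the menu. These $O(\sqrt{L/\sigma})$ allocations attain a share $e^{-\sigma}\ge1-\sigma$ of the optimum throughout the interval.

Cover $\mathcal B\cap[-b,b]$ in this way, where $b=C'N/(\sigma\underline V)$. This takes $O(L+\log(1/\sigma))$ unit intervals in $t$. For large $C'$, inequality (5) shows that every gain varies by at most $\sigma\underline V/2$ on each remaining tail. One further maximiser for each tail completes the menu. ∎

### A.4 The Lower Bound

*Proof of Theorem 3.* We build villages in which a subsidy travels far only at one curvature. Fix $\rho_0\in(1/D,\rho)$, give every agent $\lambda_i=(1+\rho_0)^2$, and put $u^*=-\log(1+\rho_0)$. Let $r\ge2$ be a constant integer chosen below, and set

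$$
\nu=\Big\lfloor\frac{\zeta\log n}{2r\log D}\Big\rfloor,\qquad k=r\nu,\qquad J=\lfloor\zeta\sqrt\nu\log n\rfloor,\qquad b_g=n^{1-2\zeta}e^{g/\sqrt\nu}.
$$

The curvatures are $\beta_g=-b_g$ for $g=1,\dots,J$.

**A village of type $g$.** Take a rooted tree with levels $0,\dots,k$. A node at level $l<k$ has one child if $r$ divides $l$, and $D$ children otherwise. Attach to the root one extra neighbour, also assigned level zero. Call the nodes at levels $r,2r,\dots,k$ *filters*. Link each filter at level $l$ to its own *hub*, which has two pendant neighbours. Assign the hub and its pendants level $l-1$. Degrees are at most $\Delta$, and the village has size $S\le CD^k\le Cn^{\zeta/2}$.

Let $l_i$ be the level of $i$. Let $U_i$ be the set of her neighbours of lowest level, and $\bar l_i$ that level. A filter's set consists of its parent and its hub, and a hub's set consists of its pendants. Give the two pendants of each hub the offsets $o_i=\frac13\log2$ and $o_i=-\frac23\log2$. All other offsets are zero. Define $a_i$ by

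$$
\phi_i(0,\,u^*+\bar l_ik^{-2})=u^*+l_ik^{-2}-o_i/b_g.
$$

These intercepts are within $O(1/k)$ of the benchmark intercept for $\rho_0$. Hence A1 and A2 hold for large $n$.

**The equilibrium without subsidies.** Let the true curvature be $-b$, with $b\in\{b_1,\dots,b_J\}$, and put $s=b/b_g$. The vector $v_i=u^*+l_ik^{-2}$ solves the equilibrium equations up to an error $O(1/b+1/b_g)$. By contraction, $X_i=-b(u_i-v_i)$ satisfies $|X_i|\le C(1+s)$.

Since $(1+s)/b\le2n^{-3/4}$, we have $u_i=u^*+O(1/k)$. Thus $p_i>1/2$ and $\varepsilon_i=\rho_0+O(1/k)$. Moreover, for $j\in N_i\setminus U_i$,

$$
w_{ij}\le\exp\big(-bk^{-2}+2\|\mathbf X\|_\infty\big)\le n^{-2}.
\tag{7}
$$

The mean value theorem shows that $\mathbf X$ solves the system

$$
x_i=so_i+\rho_0\log\Big(\frac1{d_i}\sum_{j\in U_i}e^{x_j}\Big)
\tag{8}
$$

up to an error $O((1+s)/k)$. This system is a $\rho_0$-contraction, so its solution satisfies $\|\mathbf X-\mathbf x\|_\infty\le C(1+s)/k$.

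**The filters.** Solving (8) for a hub and its pendants gives the hub the value

$$
q(s)=\frac{\rho_0}{1-\rho_0^2}\log\frac{2^{s/3}+2^{-2s/3}}3.
$$

This function has $q''>0$ and $q'(1)=0$, and it grows linearly. Therefore, for $s>0$,

$$
q(s)-q(1)\ge c\min(1,\log^2s),\qquad1+s\le C\big(1+q(s)-q(1)\big).
\tag{9}
$$

The root's value in (8) does not depend on $s$. By induction, the value $x_l$ of a tree node at level $l$ depends on $s$ only through $q$, and $0\le\partial x_l/\partial q\le\rho_0$. By (7), a filter at level $l$ pays its parent attention

$$
f_l(s)\,e^{O((1+s)/k)},\qquad\text{where}\quad f_l(s)=\frac1{1+e^{q(s)-x_{l-1}}}.
$$

At $s=1$, system (8) gives $\|\mathbf x\|_\infty\le(1+\log\Delta)/(1-\rho_0)$. So $f_l(1)\in[c_0,1-c_0]$ for some $c_0>0$ independent of $r$. The exponent $q-x_{l-1}$ rises with $q$ at rate at least $1-\rho_0$. It follows that

$$
\log f_l(s)\le\log f_l(1)-c_0(1-\rho_0)\big(q(s)-q(1)\big).
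$$

By (9), for large $n$ the attention is at most $f_l(1)e^{C/k-\chi(s)}$. Here $\chi(s)=c_1\min(1,\log^2s)$ for a constant $c_1\in(0,1]$.

Choose $r$ so that $c_0D^{r-1}\rho_0^r\ge e^2$, and define

$$
H_j=D^{r-1}\rho_0^rf_{jr}(1)\ge e^2,\qquad H=\prod_{j=1}^\nu H_j.
$$

These numbers do not depend on $g$.

**An upper bound on gains.** Obtain $E^\circ$ from $E$ by deleting the entries with $j\notin U_i$. By (7), the column sums of $(I-E)^{-1}$ and $(I-E^\circ)^{-1}$ differ by $O(Sn^{-2})$.

Let $\Gamma_l\le D$ be the number of children of a tree node at level $l-1$, multiplied by the entry of $E$ from such a child to its parent. For a tree node at level $l\ge1$, the column sum of $(I-E^\circ)^{-1}$ is

$$
Y_l=\sum_{l'=l}^k\ \prod_{h=l+1}^{l'}\Gamma_h.
$$

The product over the $j$th block of levels, $(j-1)r+1,\dots,jr$, is at most $H_je^{C/k-\chi(s)}$. A run of levels containing exactly $j'$ complete blocks therefore has product at most

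$$
CHe^{-2(\nu-j')}e^{-j'\chi(s)}\le CHe^{-\nu\chi(s)}e^{-(\nu-j')}.
$$

Each $j'$ arises for at most $2r$ values of $l'$, so $Y_l\le CHe^{-\nu\chi(s)}$.

The other agents form groups: the root with its extra neighbour, and each hub with its pendants. Under $E^\circ$, just one outside agent attends to a given group, and she is a tree node at some level $l\ge1$. The total $Y$ of the group's column sums thus satisfies $Y\le3+\rho Y+\rho Y_l$. Every column sum of $(I-E)^{-1}$ is therefore at most $CHe^{-\nu\chi(s)}$.

To pass to finite subsidies, note that $M_i$ is concave for $\beta<0$ and that $F$ is concave above probability $1/2$. With $P=\operatorname{diag}(\mathbf p)$ and $E$ evaluated at zero subsidies, the increase $\mathbf z=\mathbf p(\boldsymbol\tau)-\mathbf p(\mathbf 0)$ satisfies

$$
\mathbf z\le P(I-P)\boldsymbol\tau+PEP^{-1}\mathbf z.
$$

Since $(I-E)^{-1}\ge0$, spending $y$ in the village in any way gains at most

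$$
CHe^{-\nu\chi(s)}\,y.
\tag{10}
$$

**A lower bound at $s=1$.** Suppose the village receives at most $1/(bk)$ in total. By Lemma 2, each $u_i$ moves by $O(1/(bk))$. Each non-zero entry of $E$ then changes by a factor $e^{O(1/k)}$. Keeping in (2) only the direct paths from level $k$ to the root gives

$$
\partial_{\rm root}V_{\beta_g}\ge cH.
\tag{11}
$$

**The economy.** Take $Q=\lfloor N/(JS)\rfloor$ villages of each type. Leave the other agents isolated, with $a_i=0$. For large $n$,

$$
4B/Q\le8JS/n\le1/(b_Jk).
$$

Dividing the budget among the roots of type $h$ and using (11) gives $V^*_{\beta_h}\ge cHB$.

Let $\boldsymbol\tau$ spend $B_g$ on type $g$ and $B_0$ on isolated agents. By (10),

$$
\frac{V_{\beta_h}(\boldsymbol\tau)}{V^*_{\beta_h}}\le\frac CB\Big[\frac{B_0}H+\sum_{g=1}^JB_g\,e^{-c_1\min(\nu,(g-h)^2)}\Big].
\tag{12}
$$

Both $J/H$ and $Je^{-c_1\nu}$ tend to zero. Summing over $h$ proves (i).

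For (ii), let $\boldsymbol\tau$ be optimal under $\beta_g$. Suppose it spends $y>0$ on types at distance at least $\sqrt\nu/2$ from $g$. By (10), withdrawing this money loses at most $CHe^{-c_1\nu/4}y$. At least half of the type-$g$ villages receive at most $2B/Q$. Dividing $y$ among their roots leaves each with at most $4B/Q$, and gains at least $cHy$ by (11). This contradicts optimality, so $y=0$.

If $|\log(\beta_g/\beta_h)|\ge1$, then $|g-h|\ge\sqrt\nu$. Every funded type is then at distance at least $\sqrt\nu/2$ from $h$, and (12) proves (ii).

Finally, taking expectations in (i) shows that every rule has price at least $cJ$. Part (i) also shows that a menu attaining a constant share at every $\beta_h$ needs at least $cJ$ items, and that a single allocation doing so costs at least $cJB$. Corollary 1 gives the matching upper bounds. ∎

### A.5 Data

*Proof of Theorem 4.*

**Part (i).** The upper bound follows from $\Pi_{\rm data}\le\Pi_0$. For the lower bound, use Theorem 3 with $\zeta=\eta/4$. By (5), pre-policy probabilities under $\beta_h$ and $\beta_1$ differ by at most $Cn^{-1+\eta/2}$. They lie in $[F(-A),F(2A)]$, so the Kullback–Leibler divergence between the two laws of the data is at most $CNn^{-2+\eta}$.

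This is $O(n^{-c})$, because $N\le n^{2/(1+2\eta)}$ and $2/(1+2\eta)<2-\eta$. By Pinsker's inequality, the total variation distance is $o(1/J)$.

For feasible allocations, $V_{\beta_h}/V^*_{\beta_h}$ lies in $[0,1]$. We may therefore compute its expectation with data drawn under $\beta_1$, at an error $o(1/J)$. By Theorem 3(i), the average of these expectations over $h$ is at most $C/J$.

**Upper bound in (ii).** Let $W_\beta=\sum_ip_i(\mathbf 0;\beta)$, let $\hat W$ be the observed number of adopters, and put

$$
\mathcal I=\{\beta\in[-\infty,\infty]:|W_\beta-\hat W|\le\sqrt N\}.
$$

The variance of $\hat W$ is at most $N/4$. By Chebyshev's inequality, $\mathcal I$ contains the true curvature with probability at least $3/4$.

Since $cB\le V_\beta^*\le N$, only $O(\log n)$ of the compact sets $\mathcal I_j=\{\beta\in\mathcal I:2^j\le V_\beta^*\le2^{j+1}\}$ are non-empty. For each of these, choose an allocation $\boldsymbol\tau^j$ that is optimal at its smallest element. Total post-policy adoption increases with $\beta$, while $W_\beta$ varies by at most $2\sqrt N$ on $\mathcal I$. Hence

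$$
V_\beta(\boldsymbol\tau^j)\ge V_\beta^*/2-2\sqrt N\qquad\text{for }\beta\in\mathcal I_j.
$$

If $V_\beta^*\ge8\sqrt N$, this is at least $V_\beta^*/4$. Otherwise $V_\beta^*\le8B$, and the uniform allocation attains a constant share. A uniform lottery over the $\boldsymbol\tau^j$ and the uniform allocation therefore has price $O(\log n)$.

**Lower bound for every budget.** Fix $1<\vartheta<\rho D$ and let $\Phi(l)=\vartheta^l(l+1)^2$. We construct a tree in which a node at height $l$ above the leaves has $P(l)\asymp\Phi(l)\rho^{-l}$ leaves below it.

Set $P(0)=1$. Give a node at height $l$ exactly $D$ children if $P(l-1)<\Phi(l)\rho^{-l}$, and one child otherwise. The target $\Phi(l)\rho^{-l}$ increases, and its successive ratios are eventually below $D$. Induction therefore gives the stated order for $P(l)$.

Choose the height $\bar l\asymp\log n$ so that the tree has at most $n$ nodes. Take $\lfloor B\rfloor$ copies, isolate the other agents, and use the benchmark population. The law of the data does not depend on $\beta$.

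For a node at height $l$, the contribution of itself and its descendants to $Z_T$ is

$$
z(l,T)=\sum_{r\le\min(l,T)}\rho^r\frac{P(l)}{P(l-r)}\asymp\frac{\Phi(l)}{\Phi(\max(l-T,0))}.
$$

Consequently, uniformly in $l$,

$$
\sum_{T\ge0}\frac{z(l,T)}{\Phi(T)}\le C\sum_{T\le l}\frac{(l+1)^2}{(T+1)^2(l-T+1)^2}+C\sum_{T>l}\vartheta^{l-T}\le C.
$$

Every path in the tree first ascends and then descends. A node $v$ at height $l$ thus has $Z_T(v)\le\sum_{h\ge0}\rho^hz(l+h,T)$. It follows that $\sum_TZ_T(v)/\Phi(T)\le C$ for every agent $v$, including isolated ones.

Now take $\beta_T=\rho^{-T}\ge1$ for $T=1,\dots,\bar l$. By Proposition 1, subsidising one node of height $T$ in each tree gives $V^*_{\beta_T}\ge cB\Phi(T)$. The same proposition shows that every feasible $\boldsymbol\tau$ satisfies

$$
\sum_{T=1}^{\bar l}\frac{V_{\beta_T}(\boldsymbol\tau)}{V^*_{\beta_T}}\le\frac CB\sum_v\tau_v\sum_T\frac{Z_T(v)}{\Phi(T)}\le C.
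$$

Taking expectations under the common law of the data, every rule has price at least $c\bar l\asymp\log n$. ∎
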